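# How Slowly Must a Repulsion Vanish to Separate Heavy Balls?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi:\mathbb R^n\to\mathbb R$ be a convex potential whose set of minimizers is compact and contains more than one point. We consider $N\ge2$ heavy balls with friction $\gamma>0$ moving in this potential. They are coupled by a $\mathcal C^2$ repulsion $V$ with $\nabla^2V(0)=-\kappa\,\mathrm{Id}$, $\kappa>0$, weighted by a nonincreasing control $\epsilon(t)\to0$ with $\int_0^{+\infty}\epsilon=+\infty$. For two balls on the line, Cabot and Czarnecki conjectured that the initial data leading to a collapse (a common limit) form a negligible set. We disprove this conjecture and determine the controls for which it holds. On the line, collapse is negligible for all such $V$ and all such $\phi$ of class $\mathcal C^2$ if and only if

$$\liminf_{t\to+\infty}\frac1{\log t}\int_0^t\exp\Big(-\lambda\int_0^s\epsilon\Big)ds=0\quad\text{for every }\lambda>0 .$$

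When $\phi$ is a power $q>2$ of the distance to an interval and $\epsilon(t)=c/(1+t)$, the transition occurs at $c=\gamma/(N\kappa)$, whatever $q$. In dimension $n\ge2$, for every such control and repulsion, there is a $\mathcal C^2$ convex potential in which two balls collapse from an open set of data.

**Key Words.** Heavy ball with friction, coupled oscillators, slow control, repulsion, avoidance of saddle points.

## 1. Introduction

Let $\phi:\mathbb R^n\to\mathbb R$ be a convex function with several minimizers. A heavy ball with friction finds only one of them (Ref. 1). To explore the whole set $S=\operatorname{argmin}\phi$, one can use $N\ge2$ balls which repel each other with a fading intensity:

$$(\mathrm S)\qquad \ddot x_i+\gamma\dot x_i+\nabla\phi(x_i)+\epsilon(t)\sum_{j\ne i}\nabla V(x_i-x_j)=0,\qquad 1\le i\le N .$$

This is the mechanical model of Cabot (Ref. 2, Section 2.1). It has the form $\ddot x+\gamma\dot x+\nabla\Phi(x)+\epsilon(t)\nabla U(x)=0$, with

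$$\Phi(x)=\sum_i\phi(x_i),\qquad U(x)=\sum_{i<j}V(x_i-x_j).$$

For a convex $U$, the selection theorems of Attouch and Czarnecki (Ref. 3) and of Cabot (Ref. 2) rest on the *slow control* condition $\int_0^{+\infty}\epsilon=+\infty$; see also Ref. 4. A repulsion is not convex. Nevertheless, for $n=1$, $N=2$ and a slow control, Cabot and Czarnecki (Ref. 5) showed that either the balls converge to the two endpoints of $S$, or they have the same limit. We call the second event a *collapse*. As reported in Ref. 2, Section 5.2, they conjectured on numerical grounds that it occurs only for a negligible set of initial data. Czarnecki (Ref. 6) eliminated the collapse by making $V$ singular at the origin. We know of no result on the conjecture itself.

There is a good reason to believe it. If $V''(0)<0$ and $\phi$ is $\mathcal C^2$, a collapsed configuration is at every time a strict saddle of $\Phi+\epsilon(t)U$, and its unstable eigenvalue is not integrable in time. Gradient methods with vanishing nonsummable steps do avoid strict saddles, as shown by Panageas, Piliouras and Wang (Ref. 7) and, more generally, by Muşat and Boumal (Ref. 8). In those results, however, the nonlinear terms vanish together with the instability. In (S) the nonlinearity of $\phi$ persists, and we shall see that it can prevail.

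We therefore ask a different question: *which controls separate the balls?* We treat repulsions with a nondegenerate maximum at the origin. On the line, and for $\mathcal C^2$ potentials, we obtain a necessary and sufficient condition, which is strictly stronger than slowness. It holds for $(1+t)^{-\alpha}$ with $0<\alpha<1$, and it fails for $1/(1+t)$. For potentials of power type we also find the exact threshold on the strength of the repulsion. The original conjecture is true for $\phi=d_S^2/2$, where $d_S$ is the distance to $S$, but false for every $d_S^q$ with $q>2$. In higher dimension, no control separates two balls in all convex potentials.

Section 2 contains the assumptions and the general properties of (S). The results on the line are stated in Section 3, and the result in higher dimension in Section 4. All the proofs are gathered in Section 5.

## 2. General Properties of (S)

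Throughout, $\gamma>0$ and the following conditions hold.

- **(A)** $\phi$ is convex, $\nabla\phi$ is locally Lipschitz, and $S$ is compact and contains more than one point.
- **(B)** $V$ is even, of class $\mathcal C^2$ and bounded below. Moreover, $\langle\nabla V(z),z\rangle<0$ for $z\ne0$, and $\nabla^2V(0)=-\kappa\,\mathrm{Id}$ with $\kappa>0$.
- **(C)** $\epsilon$ is of class $\mathcal C^1$, nonincreasing, tends to $0$, and $\int_0^{+\infty}\epsilon=+\infty$.

A typical repulsion is $V(z)=\kappa e^{-|z|^2/2}$. Notice that $\epsilon>0$ and that $\Phi$ is coercive. By Ref. 2 (Corollary 3.1 and Proposition 3.1), each solution is defined and bounded on $\mathbb R_+$, with $\dot x_i\to0$ and $\nabla\phi(x_i)\to0$. Hence $d_S(x_i)\to0$.

Let $\Gamma_t$ map the initial state $(x(0),\dot x(0))$ to the state at time $t$. The energy

$$E=\tfrac12|\dot x|^2+\Phi(x)-\min\Phi+\epsilon\,(U(x)-\inf U)$$

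satisfies $\dot E\ge-(2\gamma+|\dot\epsilon|/\epsilon)E$, so solutions can also be continued backward to time $0$. Thus $\Gamma_t$ is a homeomorphism of $\mathbb R^{2nN}$. By the Liouville theorem, for every Borel set $B$,

$$\operatorname{meas}\Gamma_t(B)=e^{-nN\gamma t}\operatorname{meas}B.\tag{1}$$

We denote by $\mathcal K$ the *collapse set*, that is, the set of initial states for which all the $x_i$ converge to the same point. On the line, collapse is the only obstacle to recovering $S$. For $N=2$, the following fact is the alternative of Ref. 5.

**Proposition 2.1.** Let $n=1$ and $S=[a,b]$. If the initial state is not in $\mathcal K$, then $\min_ix_i(t)\to a$ and $\max_ix_i(t)\to b$.

## 3. Separation of the Trajectories: Case of the Real Line

In this section, $n=1$ and $S=[a,b]$.

**3.1. General Potentials.** Set

$$I(t)=\int_0^t\epsilon(s)ds,\qquad J_\lambda(t)=\int_0^te^{-\lambda I(s)}ds,$$

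and associate with the control the exponent

$$\lambda^*=\sup\Big\{\lambda\ge0:\ \liminf_{t\to+\infty}J_\lambda(t)/\log t>0\Big\}\in[0,+\infty].$$

**Theorem 3.1.** Let $N\ge2$ and assume (B), (C).

- (i) If $\kappa/\gamma>\lambda^*$, then $\mathcal K$ is negligible for every $\phi\in\mathcal C^2(\mathbb R)$ satisfying (A).
- (ii) If $N\kappa/\gamma<\lambda^*$, then $\mathcal K$ has nonempty interior for some $\phi\in\mathcal C^2(\mathbb R)$ satisfying (A).

For a fixed $V$, the range $\kappa/\gamma\le\lambda^*\le N\kappa/\gamma$ is not decided. Since $\kappa$ can be any positive number, the theorem still characterizes the controls completely.

**Corollary 3.1.** Let $N\ge2$ and let $\epsilon$ satisfy (C). The following are equivalent:

- (a) $\mathcal K$ is negligible for every $V$ satisfying (B) and every $\phi\in\mathcal C^2(\mathbb R)$ satisfying (A).
- (b) $\liminf_{t\to+\infty}J_\lambda(t)/\log t=0$ for every $\lambda>0$.

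If $I(t)/\log t\to c\in[0,+\infty]$, then $\lambda^*=1/c$, and (b) means that $c=+\infty$. No such regularity is required in the corollary. An integral analogous to $J_\lambda$, with the damping in place of the control, appears in the work of Cabot, Engler and Gadat on vanishing friction (Ref. 9).

**3.2. Potentials of Power Type.** We say that $\phi\in\mathcal C^2(\mathbb R)$ is of *power type* if it is $\mathcal C^3$ on some interval $(b,b+\eta)$, with

$$\phi'''(x)\sim C(x-b)^{q-3}\quad\text{as }x\downarrow b,\qquad C>0,\ q>2,$$

and if $x\mapsto\phi(-x)$ has the same property at $-a$, possibly with other constants. Examples are $d_S^q$ with $q>2$ and, by Puiseux expansion, all the subanalytic $\mathcal C^2$ functions satisfying (A).

**Theorem 3.2.** Let $N\ge2$, assume (A), (B), (C), and let $\phi$ be of power type. Set $\ell=\limsup_{t\to+\infty}I(t)/\log t$.

- (i) If $\ell>\gamma/(N\kappa)$, then $\mathcal K$ is negligible.
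- (ii) If $\ell<\gamma/(N\kappa)$, then $\mathcal K$ has nonempty interior.

We do not treat the case of equality. An explicit counterexample to the Cabot–Czarnecki conjecture is

$$N=2,\quad\phi(x)=(|x|-1)_+^4,\quad V(z)=e^{-z^2/2},\quad\epsilon(t)=1/(1+t),\quad\gamma=3 .$$

The threshold does not depend on $q>2$, yet it disappears at $q=2$.

**Proposition 3.1.** Let $N=2$ and $\phi=(k/2)d_S^2$ with $k>0$ and $a<b$. Under (B) and (C), the set $\mathcal K$ is negligible.

## 4. Case of a Higher Dimension

Corollary 3.1 has no analogue when $n\ge2$.

**Theorem 4.1.** Let $n\ge2$ and $N=2$. For all $V$ and $\epsilon$ satisfying (B) and (C), there is $\phi\in\mathcal C^2(\mathbb R^n)$ satisfying (A) such that both $S$ and $\mathcal K$ have nonempty interior.

A collapsed configuration maximizes $U$ and is not a local minimizer of $U$ on $S^N$. Cabot's broader conjecture, that almost every trajectory tends to minimize $U$ locally over $\operatorname{argmin}\Phi$ (Ref. 2, Section 5.2), therefore cannot be repaired by slowing down the control, even within the mechanical model.

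## 5. Proof of the Main Results

The letters $C,c$ denote positive constants independent of time. Differential inequalities for Lipschitz functions hold almost everywhere. We set

$$F_i=-\epsilon\sum_j\nabla V(x_i-x_j),\qquad X_i=x_i+\dot x_i/\gamma,$$

so that

$$\gamma\dot X_i=-\nabla\phi(x_i)+F_i,\qquad\sum_iF_i=0.\tag{2}$$

When $n=1$, we write $f=\phi'$ and $g=-V'$.

### 5.1. Proof of Proposition 2.1

Let $M=\max_iX_i$ and $m=\min_iX_i$, and recall that $X_i-x_i\to0$.

Suppose that $M-m\to0$. By (2), at large times the mean of the $X_i$ is stationary whenever it lies in a given compact subset of $(a,b)$. Hence it is eventually constant, or it tends to $a$, or it tends to $b$. In each case there is a collapse.

Otherwise, take any $\delta>0$ with $5\delta<\limsup(M-m)$. For large $t$ we have $a-\delta\le m\le M\le b+\delta$. If moreover $M-m\ge\delta$, then

$$M\le b-\delta\ \Rightarrow\ \dot M\ge c\epsilon,\qquad m\ge a+\delta\ \Rightarrow\ \dot m\le-c\epsilon .$$

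Indeed, if $X_i=M\le b-\delta$, then $f(x_i)\le0$, one term $g(x_i-x_j)$ is bounded below by a positive constant, and the others are at least $-o(1)$. The case of $m$ is symmetric.

Start at a large time at which $M-m>5\delta$. As long as $M-m\ge\delta$, the function $M$ loses at most $2\delta$ and $m$ gains at most $2\delta$. Thus $M-m>\delta$ forever. Since $\int\epsilon=+\infty$, eventually $M\ge b-\delta$ and $m\le a+\delta$. $\square$

### 5.2. Preliminary Lemmas

Here $n=1$ and $\phi\in\mathcal C^2$. In particular, $f'=0$ on $[a,b]$. Set $\delta_0=\gamma/(2N+2)$ and $\beta=\gamma-\delta_0$. A collapsing trajectory is called *locked* if $x_i-x_j=O(e^{-\beta t})$ for some $i\ne j$, and *loose* otherwise. The second assertion below is a form of the Poincaré–Perron theorem.

**Lemma 5.1.** The initial states of locked trajectories form a negligible set. Along a loose trajectory, each difference $z=x_i-x_j$, $i\ne j$, is eventually nonzero, and $\dot z/z\to0$.

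**Proof.** Let $0<\delta\le\gamma/2$, and let a vector function $z$ satisfy $|\ddot z+\gamma\dot z|\le\delta^2|z|$ on $[T,+\infty)$. Then $\psi_\delta=|\dot z|-\delta|z|$ satisfies

$$\dot\psi_\delta\le-(\gamma-\delta)|\dot z|+\delta^2|z|\le-(\gamma-\delta)\psi_\delta.\tag{3}$$

Choose $\eta>0$ so that, for large $t$, the map $\nabla\Phi+\epsilon(t)\nabla U$ is $\delta_0^2$-Lipschitz on the cube $[a-\eta,b+\eta]^N$. For $i\ne j$ and a large integer $T$, let $B$ be the closed set of initial states such that $|\dot x(T)|\le T$ and, for all $t\ge T$, the point $x(t)$ lies in this cube and $|x_i-x_j|\le Te^{-\beta t}$. These countably many sets cover the locked states.

Apply (3) with $\delta=\delta_0$ to the difference of two trajectories issued from $B$. If their positions agree at a time $t\ge T$, their velocities differ by at most $2Te^{-\beta(t-T)}$. The Fubini theorem gives

$$\operatorname{meas}\Gamma_t(B)\le Ce^{-\beta t}e^{-N\beta t}.$$

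Since $(N+1)\beta>N\gamma$, relation (1) yields $\operatorname{meas}B=0$.

Now let $z=x_i-x_j$ along a loose trajectory. Then $\ddot z+\gamma\dot z=o(1)z$, so for any $\delta<\delta_0$, inequality (3) eventually holds for both $\psi_\delta$ and $\psi_{2\delta}$. If $\psi_{2\delta}$ remained positive, we would have $\delta|z|\le\psi_\delta=O(e^{-(\gamma-\delta)t})$, and the trajectory would be locked. Hence $|\dot z|\le2\delta|z|$ for large $t$. If $z$ vanished at such a time, it would vanish from then on, which is also excluded. $\square$

We now translate so that $b=0$. We shall measure positions by the time at which a single free ball passes through them. A *creeping solution* is a solution of $\ddot u+\gamma\dot u+f(u)=0$ on a half-line $[t_0,+\infty)$ such that

$$u\to0,\qquad v:=-\dot u>0,\qquad\Lambda:=-\dot v/v\in[0,\gamma/2],\qquad\Lambda\to0 .$$

**Lemma 5.2.** A creeping solution exists. If $f$ is convex on a right neighborhood of $0$, there is one for which $\Lambda$ is nonincreasing.

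**Proof.** Take $u(0)>0$ so small that $f'\le\gamma^2/8$ on $[0,u(0)]$, and take $v(0)=2f(u(0))/\gamma$. As long as $u,v>0$,

$$f(u)=(\gamma-\Lambda)v,\qquad\dot\Lambda=f'(u)-\Lambda(\gamma-\Lambda).\tag{4}$$

Since $\Lambda(0)=\gamma/2$, the second equation keeps $\Lambda$ in $[0,\gamma/2]$. Therefore $v$ cannot vanish, and by the first equation neither can $u$. From $v\ge f(u)/\gamma$ we get $u\to0$, and from $\dot\Lambda\le f'(u)-\gamma\Lambda/2$ we get $\Lambda\to0$.

If $f$ is convex on $[0,u(0)]$, then $f'(u(t))$ is nonincreasing. By (4), $\dot\Lambda$ is then nonincreasing on any interval where it is positive. As $\dot\Lambda(0)<0$, it never becomes positive. $\square$

Given a creeping solution, define $\theta=u^{-1}$ and $w=v\circ\theta$ on $(0,u(t_0)]$. Then

$$\theta'=-1/w,\qquad w'(u(t))=\Lambda(t),\qquad f=w(\gamma-w').$$

Thus $w$ is nondecreasing, $w'(0+)=0$, and $f/\gamma\le w\le2f/\gamma$. This classical phase-plane substitution factorizes (S). While $x_i\in(0,u(t_0)]$, the function $\rho_i=\dot x_i+w(x_i)$ satisfies

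$$\dot\rho_i=-(\gamma-w'(x_i))\rho_i+F_i,\qquad\frac d{dt}\theta(x_i)=1-\frac{\rho_i}{w(x_i)}.\tag{5}$$

**Lemma 5.3.** The limit of a loose trajectory is $a$ or $b$. Suppose that it is $b=0$, and let $0<\lambda<\kappa/\gamma$. After relabeling the balls and translating $u$ in time, there is $T$ such that, on $[T,+\infty)$,

$$0<x_1<\dots<x_N,\qquad x_1<u,\qquad-\rho_1\ge\lambda\epsilon\,(u-x_1).\tag{6}$$

**Proof.** By Lemma 5.1, the order of the balls is eventually fixed. Put $z=x_N-x_1>0$ and fix $\kappa'\in(\lambda\gamma,\kappa)$. For large $t$,

$$-F_1\ge\kappa'\epsilon z,\qquad F_N\ge\kappa'\epsilon z .$$

If the limit were in $(a,b)$, the positive function $X_N-X_1=(1+o(1))z$ would be eventually increasing by (2). This is impossible since it tends to $0$.

Let the limit be $0$. Since $f\ge0$ near $0$ and $X_1\to0$, relation (2) gives

$$\frac d{dt}(e^{\gamma t}x_1)=\gamma e^{\gamma t}X_1\ge\kappa'e^{\gamma t}\int_t^{+\infty}\epsilon z .\tag{7}$$

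As $e^{\gamma t}z\to+\infty$ and $\int\epsilon=+\infty$, the Fubini theorem shows that the right side has infinite integral. Hence $x_1>0$ eventually.

Let $\sigma$ denote either $-\rho_1/z-\lambda\epsilon$ or $\rho_N/z-\lambda\epsilon$. By (5), Lemma 5.1 and $\dot\epsilon\le0$,

$$\dot\sigma\ge-\tilde\gamma(t)\sigma+(\kappa'-\lambda\tilde\gamma(t))\epsilon,\qquad\text{where }\tilde\gamma(t)\to\gamma .$$

Thus $\sigma\exp(\int\tilde\gamma)\to+\infty$, and $\sigma>0$ from some time $T$ on. Translate $u$ so that $u(T)=x_N(T)$. The second equation in (5) gives $\theta(x_N)\le t<\theta(x_1)$, that is, $x_1<u\le x_N$. Together with $-\rho_1\ge\lambda\epsilon z$, this proves (6). $\square$

The last lemma produces open sets of collapsing trajectories.

**Lemma 5.4.** Suppose that a creeping solution has $\Lambda$ nonincreasing, and that $\Lambda(t)\le\bar\Lambda(t):=Ae^{-\lambda I(t)}$ for large $t$, where $A>0$ and $\lambda>N\kappa/\gamma$. Then $\mathcal K$ has nonempty interior.

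**Proof.** Choose $0<\delta<\min(1,\gamma/2)$ and $L>\kappa$ such that $e^\delta NL\le\lambda(\gamma-2\delta)$. Choose $T$ so large that $\Lambda\le\bar\Lambda$ on $[T,+\infty)$, that $w$ is defined and $w'\le\delta$ on $(0,2u(T)]$, and that $|g'|\le L$ on $[-2u(T),2u(T)]$. For $t\ge T$ and $s\ge0$,

$$v(t+s)\ge v(t)e^{-\bar\Lambda(t)s},\qquad\text{hence}\quad v(t)\le\bar\Lambda(t)u(t).\tag{8}$$

For a trajectory with $0<x_i<2u$, define

$$P_+=\max_i\big((x_i-u)/v\big)_+,\qquad P_-=\max_i(\theta(x_i)-t)_+,\qquad R_\pm=\max_i(\pm\rho_i)_+,$$

$$P=P_++P_-,\qquad R=R_++R_-,\qquad W=P+\frac{e^\delta R}{(\gamma-2\delta)v}.$$

The states at time $T$ with $0<x_i<2u$ and $\bar\Lambda W<\delta$ form an open set. It contains the state $x_i=u$, $\dot x_i=\dot u$, where $W=0$. Start from this set, and consider the maximal interval on which $0<x_i<2u$ and $\bar\Lambda P<\delta$. By the convexity of $u$ and (8),

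$$u-vP_-\le x_i\le u+vP_+,\qquad vP\le\delta u.\tag{9}$$

The function $w$ is convex because $\Lambda$ is nonincreasing. Consequently,

$$\frac d{dt}\frac{x_i-u}{v}=\frac{\rho_i-[w(x_i)-w(u)-w'(u)(x_i-u)]}{v}\le\frac{R_+}v .$$

Moreover, $w(x_i)\ge v(t+P_-)\ge e^{-\delta}v$, so (5) gives $\dot P_-\le e^\delta R_-/v$. Hence $\dot P\le e^\delta R/v$.

Next, $\min_iF_i\le0\le\max_iF_i$, and (9) gives $\max_iF_i-\min_iF_i\le NL\epsilon vP$. By (5),

$$\dot R\le-(\gamma-\delta)R+NL\epsilon vP,\qquad\text{so}\qquad\frac d{dt}\frac Rv\le-(\gamma-2\delta)\frac Rv+NL\epsilon P .$$

It follows that $\dot W\le\lambda\epsilon W$, and therefore $\bar\Lambda P\le\bar\Lambda(T)W(T)<\delta$. Together with (9), this shows that the interval is $[T,+\infty)$ and that every $x_i$ tends to $0$. It remains to take the preimage of our open set under $\Gamma_T$. $\square$

### 5.3. Proof of Theorem 3.1(i)

Fix $\lambda^*<\mu<\lambda<\kappa/\gamma$. By Lemma 5.1, it suffices to exclude loose trajectories. Suppose that there is one. By symmetry, we may assume that its limit is $b=0$. With the notation of Lemma 5.3, set

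$$y=x_1,\qquad D=\theta(y)-t>0,\qquad z=u-y=\int_t^{t+D}v(s)ds\ge w(y)D .$$

Thus $D$ is the time by which the first ball leads the free ball. By (5) and (6),

$$-\dot y\ge\lambda\epsilon z,\qquad\dot D\ge\lambda\epsilon z/w(y)\ge\lambda\epsilon D.\tag{10}$$

Let $d(t)=d_0e^{\lambda I(t)}$, where $d_0>0$ is so small that $2d(T)\le D(T)$ and $d_0<\int_T^{+\infty}e^{-\lambda I}$. Then $D\ge2d$ on $[T,+\infty)$.

**Step 1: a bound on the compression due to $\phi$.** Introduce the nondecreasing function $M=d+1/(\lambda\epsilon)$, and set

$$Q(t)=\int_{t+d(t)}^{t+D(t)}\min\{s-t-d(t),\,M(t)\}\,v(s)\,ds>0 .$$

We have $v(t+D)(1+\dot D)=-\dot y$. The $t$-derivative of the minimum is at least $-1-\lambda\epsilon d$. Therefore

$$\dot Q\ge z\big[\lambda\epsilon\min\{D-d,M\}-1-\lambda\epsilon d\big].$$

If $D-d\ge M$, this gives $\dot Q\ge0$. If $D-d<M$, it gives $\dot Q\ge-z$, and in this case

$$Q\ge w(y)(D-d)^2/2\ge w(y)D^2/8 .$$

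In both cases, (10) yields $\dot Q/Q\ge-8\dot D/(\lambda\epsilon D^2)$. We integrate by parts twice, using $D\ge d$ and $(1/\epsilon)'\ge0$:

$$\int_T^t\frac{\dot D}{\epsilon D^2}\le C+\int_T^t\frac{(1/\epsilon)'}{d}\le C+\frac1{\epsilon(t)d(t)}+\lambda\int_T^t\frac1d .$$

Hence

$$-\log Q(t)\le C\Big(1+J_\lambda(t)+\frac1{\epsilon(t)d(t)}\Big).\tag{11}$$

**Step 2: the expansion due to $V$.** Let $\tau$ be large, and define $t\in(T,\tau)$ by $J_\lambda(\tau)-J_\lambda(t)=d_0$. For $s\in[t,\tau]$, put

$$r(s)=e^{\lambda I(s)}\big(J_\lambda(\tau)-J_\lambda(s)\big),\qquad H(s)=u(s+r(s))-y(s).$$

Then $r(t)=d(t)$, $r(\tau)=0$, and $1+\dot r=\lambda\epsilon r$. Since $v$ is nonincreasing, $r\,v(s+r)\le u(s)-u(s+r)$. By (10),

$$\dot H=-\lambda\epsilon\,r\,v(s+r)-\dot y\ge\lambda\epsilon H .$$

Also, $H(t)=\int_{t+d}^{t+D}v\ge Q(t)/M(t)$ and $H(\tau)\le u(T)$. Thus

$$\lambda\big(I(\tau)-I(t)\big)\le C+\log M(t)-\log Q(t).\tag{12}$$

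**Step 3: conclusion.** If $\lambda(I(\tau)-I(t))\ge\log2$, the monotonicity of $\epsilon$ gives

$$d_0\ge\frac1{\epsilon(t)}\int_t^\tau\epsilon e^{-\lambda I}\ge\frac{e^{-\lambda I(t)}}{2\lambda\epsilon(t)} .$$

Then $1/(\epsilon(t)d(t))\le2\lambda$ and $M(t)\le3d(t)$, and (11)–(12) imply

$$I(\tau)\le2I(t)+C(1+J_\lambda(t)).$$

This inequality is trivial in the remaining case. Now $J_\lambda(t)\le J_\mu(\tau)$, and

$$J_\mu(\tau)\ge\int_t^\tau e^{(\lambda-\mu)I}e^{-\lambda I}\ge d_0e^{(\lambda-\mu)I(t)}\ge c\,(1+I(t)).$$

Hence $I(\tau)\le CJ_\mu(\tau)$. Finally, $\tau\le e^{\mu I(\tau)}J_\mu(\tau)$, so $\log\tau\le CJ_\mu(\tau)$ for all large $\tau$. This contradicts $\mu>\lambda^*$. $\square$

### 5.4. Proof of Theorem 3.1(ii)

Take $\lambda\in(N\kappa/\gamma,\lambda^*)$, and then $A>0$ such that $AJ_\lambda(t)\ge2\log t$ for large $t$. Define

$$v=e^{-AJ_\lambda},\qquad u(t)=\int_t^{+\infty}v<+\infty,\qquad\Lambda=-\dot v/v=Ae^{-\lambda I}.$$

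Choose $t_0$ such that $\Lambda+\lambda\epsilon\le\gamma/2$ on $[t_0,+\infty)$. Define $f$ on $(0,u(t_0)]$ by $f(u)=(\gamma-\Lambda)v$. Then $\ddot u+\gamma\dot u+f(u)=0$, and

$$f'(u)=\Lambda(\gamma-\Lambda-\lambda\epsilon)>0 .$$

Both $f$ and $f'$ tend to $0$ at $0$. Extend $f$ by its tangent line beyond $u(t_0)$, by $0$ on $[-1,0]$, and by $f(x)=-f(-1-x)$ for $x<-1$. A primitive $\phi$ of $f$ is $\mathcal C^2$ and convex, with $S=[-1,0]$. Lemma 5.4 applies to $u$. $\square$

### 5.5. Proof of Theorem 3.2

Let $b=0$. Integrating the equivalent of $f''$, we find, as $x\downarrow0$,

$$f\asymp x^{q-1},\qquad f'\asymp x^{q-2},\qquad ff''/(f')^2\to(q-2)/(q-1).$$

Hence $f$ and $h=1/f$ are both convex on a right neighborhood of $0$. Since $w\asymp f$, every creeping solution satisfies $u(t)\asymp t^{-1/(q-2)}$.

**Proof of (ii).** Take $u$ as in Lemma 5.2, with $\Lambda$ nonincreasing. By (4), $\dot\Lambda\le C/t-\gamma\Lambda/2$, so $\Lambda=O(1/t)$. Choose $\lambda>N\kappa/\gamma$ with $\lambda\ell<1$. Then $1/t\le e^{-\lambda I(t)}$ for large $t$, and Lemma 5.4 applies.

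**Proof of (i).** By Lemma 5.1, it suffices to show that the existence of a loose trajectory forces $\ell\le\gamma/(N\kappa)$. By symmetry, assume that its limit is $0$, and apply Lemma 5.3 with some $\lambda>0$. We study the first two balls. Put

$$z=x_2-x_1,\qquad r=\dot z/z\to0,\qquad k=\frac{f(x_2)-f(x_1)}z\ge0,\qquad\bar h=\frac1z\int_{x_1}^{x_2}h .$$

Since $F_2-F_1=(N\kappa+o(1))\epsilon z$, we have

$$r+\frac d{dt}\log(\gamma+r)=\frac{(N\kappa+o(1))\epsilon-k}{\gamma+r}.$$

For any $\delta>0$ and all large $t$, it follows that

$$\log z(t)\ge\Big(\frac{N\kappa}\gamma-\delta\Big)I(t)-\frac{1+\delta}\gamma\int_T^tk-C.\tag{13}$$

To estimate the integral, write $\frac d{dt}\log\bar h=-A_1\dot x_1-A_2\dot x_2$, where

$$A_1=\frac{h(x_1)-\bar h}{z\bar h},\qquad A_2=\frac{\bar h-h(x_2)}{z\bar h}.$$

Since $h$ is positive, decreasing and convex, we have $0\le A_2\le A_1$ and $A_2\le1/z$. A direct computation gives $A_1f(x_1)+A_2f(x_2)=k$. Using $-\dot x_i\ge f(x_i)/\gamma-\rho_i$ and $\rho_1\le0$, we obtain

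$$\frac d{dt}\log\bar h\ge\frac k\gamma-\sigma,\qquad\sigma:=\frac{(\rho_1+\rho_2)_+}z.\tag{14}$$

Let $\zeta=(\rho_2)_+/z$. The order of the balls implies $F_1+F_2\le0$ and, for large $t$, $F_2\le\epsilon g(z)\le2\kappa\epsilon z$. By (5) and $\rho_1\le0$, for large $t$,

$$\dot\zeta\le-\tfrac\gamma2\zeta+2\kappa\epsilon,\qquad\dot\sigma\le-\tfrac\gamma2\sigma+w'(x_2)\zeta .$$

The first inequality gives $\int_T^t\zeta=O(I(t))$. As $w'(x_2)\to0$, the second gives $\int_T^t\sigma=o(I(t))$. We now combine (13) and (14) with the bounds $z\bar h\le Cx_1^{2-q}$ and $\bar h\le Cx_1^{1-q}$:

$$\Big(\frac{N\kappa}\gamma-2\delta\Big)I(t)\le\log(z\bar h)+\delta\log\bar h+C\le\big(q-2+\delta(q-1)\big)\log\frac1{x_1(t)}+C.\tag{15}$$

Given a large $\tau$, define $t<\tau$ by $I(t)=I(\tau)-1$. On $[t,\tau]$, relation (6) gives $-\dot x_1\ge\lambda\epsilon\,(u(\tau)-x_1)$. Therefore

$$u(\tau)\ge u(\tau)-x_1(\tau)\ge e^\lambda\big(u(\tau)-x_1(t)\big),$$

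and so $x_1(t)\ge(1-e^{-\lambda})u(\tau)\ge c\,\tau^{-1/(q-2)}$. Substituting in (15), we find

$$\Big(\frac{N\kappa}\gamma-2\delta\Big)I(\tau)\le\Big(1+\delta\,\frac{q-1}{q-2}\Big)\log\tau+C .$$

Let $\tau\to+\infty$ and then $\delta\to0$. This gives $\ell\le\gamma/(N\kappa)$. $\square$

### 5.6. Proof of Proposition 3.1

For limits in $(a,b)$, the proof of Lemma 5.1 (with $\eta=0$) and the first paragraph of the proof of Lemma 5.3 apply unchanged. By symmetry, it remains to consider trajectories tending to $b=0$, near which $f(x)=kx_+$.

**Case (a): $4k>\gamma^2$.** By (2), $X_1+X_2$ is eventually nonincreasing. It tends to $0$, so it is eventually nonnegative. Discard the zero solution, and let $R(t)>0$ be the norm of the state. If $t_m\to+\infty$, a subsequence of $x(t_m+\cdot)/R(t_m)$ converges in $\mathcal C^1_{\rm loc}(\mathbb R_+)$ to a pair $(\xi_1,\xi_2)$ such that

$$\ddot\xi_i+\gamma\dot\xi_i+k(\xi_i)_+=0,\qquad\sum_i(\xi_i+\dot\xi_i/\gamma)\ge0 .$$

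If $\xi_i$ is positive at some time, it later crosses $0$ with negative velocity, because $4k>\gamma^2$. From then on, $\xi_i+\dot\xi_i/\gamma$ is a negative constant. If $\xi_i\le0$ throughout, that quantity is a nonpositive constant. The inequality above therefore forces $\xi_i+\dot\xi_i/\gamma\equiv0$ for both $i$.

Hence $R(t+1)/R(t)\to e^{-\gamma}$, and $R(t)=O(e^{-3\gamma t/4})$. A ball of radius $Ce^{-3\gamma t/4}$ in $\mathbb R^4$ has volume $o(e^{-2\gamma t})$. By (1), the corresponding initial states are negligible.

**Case (b): $4k\le\gamma^2$.** Put $\omega=(\gamma^2/4-k)^{1/2}$ and $Z=e^{\gamma t/2}(x_2-x_1)$. Fix a small neighborhood of $0$ such that $g'\ge\kappa/2$ on the differences of its points. For an integer $T$, let $B$ be the Borel set of states $(x_1,x_2,\dot x_1,\dot x_2)$ at time $T$ for which both balls stay in this neighborhood and $Z$ is bounded.

Suppose that two states of $B$ differ by a positive multiple of $(-1,1,-1,1)$. Let $\xi_i$ be the difference of their $i$th positions, multiplied by $(-1)^ie^{\gamma t/2}$. Then $\xi_i(T),\dot\xi_i(T)>0$, and

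$$\ddot\xi_i=(\gamma^2/4-k_i(t))\xi_i+\epsilon\,G(t)(\xi_1+\xi_2),$$

where $k_i\in[0,k]$ and $G>0$ are divided differences of $f$ and $g$. Hence $\xi_1+\xi_2\to+\infty$, although it is the difference of two bounded functions $Z$. So $B$ meets each line of this direction at most once, and $B$ is negligible.

It remains to exclude a collapse with $Z$ unbounded. For large $t$, $\ddot Z$ is a nonnegative multiple of $Z$. After relabeling, we thus have $Z\to+\infty$ and eventually $\dot Z>0$. The argument based on (7) shows that $x_1>0$ eventually. Then $Y=e^{\gamma t/2}(x_1+x_2)$ satisfies

$$0<Z<Y,\qquad\ddot Y=\omega^2Y,\qquad\ddot Z\ge(\omega^2+\kappa\epsilon)Z .$$

Thus $Y$ is equivalent to a positive multiple of $e^{\omega t}$ (of $t$ if $\omega=0$), and $Z\ge cY$ by comparison. It follows that $\big(Y^2(Z/Y)'\big)'\ge c\,\epsilon Y^2$. We integrate, keep only the contribution of $[t-1,t]$ on the right, and obtain

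$$(Z/Y)'\ge c\,\epsilon-C/Y^2 .$$

Therefore $Z/Y\to+\infty$, a contradiction. $\square$

### 5.7. Proof of Theorem 4.1

We build two valleys which meet at an obtuse angle, so that each ball pushes the other back up its own valley.

For $0<r\le1/e$, define $k$ and $p$ by

$$k(e^{-t})=(I(t)/t)^{1/2},\qquad p(r)=rk(r).$$

By (C), $k$ is nondecreasing and $\epsilon(t)\le k(e^{-t})^2$. Moreover, $k(r)\to0$ and $0\le rk'(r)/k(r)\le1/(2|\log r|)\to0$ as $r\downarrow0$. Hence there is a convex nondecreasing $\Theta\in\mathcal C^2(\mathbb R)$ with $\Theta=0$ on $\mathbb R_-$ and $\Theta'=p$ on $(0,1/e]$.

Let $e_1,e_2,e_3$ be unit vectors with pairwise scalar products $-1/2$, and let $\pi_i$ be the orthogonal projection onto $e_i^\perp$. For $0<\alpha<1/10$ and $i=1,2$, set

$$j_i(x)=\langle x,e_i\rangle+\tfrac12\big(|\pi_ix|^2+\alpha^4\langle x,e_i\rangle^2\big)^{1/2}.$$

These functions are sublinear and smooth away from $0$, and $j_i(e_l)<0$ for $l\ne i$. Define

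$$\phi(x)=\Theta(j_1(x))+\Theta(j_2(x))+(|x|-1)_+^3 .$$

This function is convex and coercive. Since $\nabla^2j_i(x)=O(1/|x|)$, its Hessian tends to $0$ at the origin, so it is $\mathcal C^2$. It vanishes near $e_3/2$, so $S$ has nonempty interior.

For $\{i,l\}=\{1,2\}$, put $s_i=\langle X_i,e_i\rangle$ and $\beta_i=\kappa\epsilon s_l/p(s_i)$. Given a small $r_0>0$, consider the following conditions, for $i=1,2$:

$$\text{(a) }e^{-t}<s_i<r_0,\qquad\text{(b) }|\pi_iX_i|<\alpha s_i,\qquad\text{(c) }|\dot x_i|<\tfrac4\gamma p(s_i),\qquad\text{(d) }\beta_i<\tfrac1{10}.$$

Below, the constants in $O(\alpha)$ are absolute. The symbol $o(1)$ refers to $r_0\to0$ with $\alpha$ fixed, uniformly on the closure of this region.

By (a), $\epsilon\le k(s_i)^2=o(k(s_i))$. By (b) and (c),

$$x_i=X_i+o(s_i)=s_i\big(e_i+O(\alpha)+o(1)\big).$$

For small $\alpha$ and $r_0$, we thus have $j_l(x_i)<0$, and

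$$\nabla\phi(x_i)=p(s_i)\big[e_i+\tfrac12\xi_i+O(\alpha)+o(1)\big],\qquad\xi_i:=\frac{\pi_iX_i}{(|\pi_iX_i|^2+\alpha^4s_i^2)^{1/2}} .$$

By (B) and (d),

$$F_i=\kappa\epsilon(x_i-x_l)+o\big(\epsilon(s_1+s_2)\big)=-p(s_i)\big[\beta_ie_l+O(\alpha)+o(1)\big].$$

Fix $\alpha$ small, and then $r_0$ small. Equation (2) becomes

$$\gamma\dot X_i=-p(s_i)\big[e_i+\tfrac12\xi_i+\beta_ie_l+E_i\big],\qquad|E_i|\le0.01 .$$

In particular,

$$\gamma|\dot X_i|\le2p(s_i),\qquad\gamma\dot s_i=-p(s_i)\big[1-\tfrac12\beta_i+\langle E_i,e_i\rangle\big]\le-\tfrac12p(s_i).\tag{16}$$

We check that, for $r_0$ small enough, none of the conditions can be the first to fail.

(a) The function $s_i$ decreases, and $\dot s_i/s_i\ge-2k(s_i)/\gamma>-1$.

(b) In case of equality, $|\xi_i|=(1+\alpha^2)^{-1/2}\ge0.9$. Hence

$$\gamma\tfrac d{dt}|\pi_iX_i|\le-\tfrac13p(s_i)<-2\alpha p(s_i)\le\gamma\alpha\dot s_i .$$

(c) In case of equality, the identity $\ddot x_i=-\gamma\dot x_i+\gamma\dot X_i$ gives $\frac d{dt}|\dot x_i|\le-2p(s_i)$, whereas $\frac d{dt}p(s_i)=o(p(s_i))$.

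(d) In case of equality, $s_l/s_i=k(s_i)/(10\kappa\epsilon)>1$. Therefore $k(s_l)\ge k(s_i)$ and $\beta_l\le\kappa\epsilon/k(s_l)=o(1)$. Using $\dot\epsilon\le0$ and (16), we get

$$\gamma\frac d{dt}\log\beta_i\le\gamma\frac{\dot s_l}{s_l}-(1+o(1))\gamma\frac{\dot s_i}{s_i}\le k(s_i)\big[-0.99+0.96+o(1)\big]<0 .$$

The region is thus forward invariant. In it, (16) forces $s_i\to0$, so both balls tend to $0$. At a time $T$ with $e^{-T}<r_0/2$, the states satisfying (a)–(d) form an open set, which contains the state $x_i=(r_0/2)e_i$, $\dot x_i=0$. Its preimage under $\Gamma_T$ is a nonempty open subset of $\mathcal K$. $\square$
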